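\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}
\newcommand{\OSQ}{\textnormal{\textsc{OSQ}}}
\newcommand{\PSQ}{\textnormal{\textsc{PSQ}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\score}{\rho_{\mathrm{PROP1}}}
\newcommand{\RP}{R_{\mathrm{PROP1}}}

\title{Barely Random Online Fair Division:\\
Near-PROP1 from \((2+o(1))\log_2 n\) Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

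\begin{abstract}
We ask how much randomness is needed to divide indivisible goods fairly
among \(n\) agents with additive valuations, when the goods arrive online,
only \(n\) is known, and the adversary is non-adaptive. Deterministic rules
guarantee no positive approximation to proportionality up to one good
(PROP1). Chen and Long obtain the factor \(\frac{3-\sqrt5}{2}-o(1)\) with
high probability, using fresh random draws for every good. We show that one
short seed gives the factor \(1-o(1)\). For sufficiently large \(n\) and
\(\exp(-n^{1/100})\le\delta\le1/2\), our algorithm reads
\(\log_2(n^2/\delta)+O(\log\log(n/\delta))\) random bits in total and is
\((1-O(1/\log n))\)-PROP1 with probability at least \(1-\delta\), whatever
the number and values of the goods. This seed length is optimal up to the
additive doubly logarithmic term. A variant is also exactly ex-ante
envy-free. As \(n\to\infty\), the best expected realized PROP1 factor thus
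jumps from \(0\) to \(1-o(1)\) at \((2+o(1))\log_2n\) random bits. If instead
the entropy of the allocation is limited to \(H\) bits, the best factor is
\(\min\{1,H/(2\log_2n)\}+o(1)\). We do not claim a polynomial running time.
\end{abstract}

\section{Introduction}

In online fair division, goods appear one after another, and each must be
given to an agent before the next is seen \cite{AleksandrovEtAl2015}. We
consider the fully online model, in which the algorithm knows the number
\(n\) of agents and nothing about future goods. Here no deterministic rule
guarantees a positive approximation even to \emph{proportionality up to one
good} (PROP1) \cite{NeohTeh2026}.

Randomization helps when the input is fixed in advance. Independent uniform
allocation (\(\Rand\)) is \(\Theta(1/\log(n/\delta))\)-PROP1 with probability
\(1-\delta\) \cite{ChooEtAl2026}. The Ordered Scale Quota algorithm
(\(\OSQ\)) of Chen and Long~\cite{ChenLong2026} reaches the factor
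\(\frac{3-\sqrt5}{2}-o(1)\), both with high probability and in expectation.
Both algorithms make new random draws for every good, so the randomness they
consume grows without bound.

Chen and Long also observe that the support of every randomized algorithm
contains an unfair allocation on some input. Their positive result is
possible because that allocation can have very small probability. This
suggests a question about the size of the support.

\begin{quote}
Can a lottery over finitely many deterministic rules, drawn once before the
first arrival, be as fair as an algorithm with unlimited randomness? If so,
how large must the lottery be?
\end{quote}

An adversary can follow all the rules of a finite lottery at once, and has
arbitrarily many goods with which to steer them. Sampling a few random tapes
of a good algorithm does not suffice, since the usual union bound depends on
the number of possible inputs. We show nevertheless that \(n^{2+o(1)}\) rules
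give the factor \(1-o(1)\), and that the exponent \(2\) is optimal.

\subsection{Our Contributions}

All results concern the fully online model with a non-adaptive adversary.

\paragraph{Near-PROP1 from a short seed.}
Our main contribution is the \emph{Parallel Scale Quota} algorithm
(\(\PSQ\)), whose only random choice is a uniform element of
\(\{1,\dots,N\}\). For sufficiently large \(n\) and
\(\exp(-n^{1/100})\le\delta\le1/2\), it satisfies
\[
 \Prb\left(\score\ge1-\frac{5}{\log(n/\delta)}\right)\ge1-\delta
 \qquad\text{with}\qquad
 N=\frac{n^2}{\delta}\,\log^{O(1)}\frac n\delta
\]
on every input, where \(\score\) is the realized PROP1 factor
(Theorem~\ref{thm:main} and Corollary~\ref{cor:seed}). One may take \(N\) to
be a power of two. One may instead take it to be a multiple of \(n\), and
then \(\PSQ\) is exactly ex-ante envy-free and proportional
(Proposition~\ref{prop:marginals}). Compared with \(\OSQ\), the asymptotic
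factor rises from about \(0.382\) to \(1\), and the randomness no longer
depends on the input. The result is asymptotic and information-theoretic:
the exponent of the logarithm is large, and \(\PSQ\) uses exhaustive search.

\paragraph{The tradeoff between randomness and fairness.}
A known construction for online chores can be adapted to show that this seed
is nearly the shortest possible. Any positive factor with confidence
\(1-\delta\) requires support size at least \(\binom n2/\delta\) and entropy
at least \((1-\delta)\log_2(\binom n2/\delta)\)
(Theorem~\ref{thm:lower}). Together with \(\PSQ\), this determines the best
expected realized PROP1 guarantee as \(n\to\infty\)
(Corollary~\ref{cor:tradeoff}):
\[
\begin{array}{ll}
 0&\text{with at most }2\log_2n-2\text{ random bits},\\[2pt]
 1-o(1)&\text{with }2\log_2n+O(\log\log n)\text{ random bits},\\[2pt]
 \min\{1,H/(2\log_2n)\}+o(1)\quad&\text{with entropy at most }H.
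\end{array}
\]

\paragraph{Paper organization.}
Section~\ref{sec:model} defines the model and the measures of randomness.
Section~\ref{sec:psq} constructs and analyzes \(\PSQ\).
Section~\ref{sec:lower} proves the lower bounds and derives the tradeoff.

\subsection{Related Work}

\paragraph{Online fair division.}
The closest work is that of Chen and Long~\cite{ChenLong2026}. We use their
realized fairness criteria and their idea of promising an agent one good
from each group of similarly valued goods. Cohen, Teh, and
Wooldridge~\cite{CohenEtAl2026} obtain the PROP1 factor
\(\Omega(1/\log\log(n/\delta))\). With narrow value scales, which we also
use, they reach a \(1-\eps\) fraction of the proportional share after adding
\(O_\eps(\log\log(n/\delta))\) goods. Their algorithms also make fresh draws
as goods arrive. Du and Sun~\cite{DuSun2026} give a deterministic factor
\(\Omega(1/\log(nm))\) for \(m\) goods. Our device of setting aside a first
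most valuable good comes from Choo et al.~\cite{ChooEtAl2026}.

For chores, Song et al.~\cite{SongEtAl2025} and Seddighin and
Seddighin~\cite{Seddighin2025} prove online lower bounds by recursion on the
number of agents, with rapidly growing costs. Neoh and
Teh~\cite[Appendix~B]{NeohTeh2026} strengthen that recursion to handle
proportionality up to several chores. Lemma~\ref{lem:exclusion} is a form of
their construction.

\paragraph{Randomness in online algorithms.}
Algorithms whose number of random bits is independent of the input length
are called \emph{barely random} \cite{ReingoldEtAl1994}. Cosson and
Massouli\'e~\cite{CossonMassoulie2024} show that \(2\log n\) bits suffice,
up to a factor two in the competitive ratio, for metrical task systems on
\(n\) points. We share their view of such an algorithm as a coordinated
collection of deterministic ones. For online bipartite matching, the number
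of bits needed to beat deterministic algorithms grows doubly logarithmically
with the instance size; see Buchbinder, Naor, and
Wajc~\cite{BuchbinderEtAl2023}. General simulations of randomness by advice
must likewise depend on the number of inputs \cite{Mikkelsen2016}.

\paragraph{Correlated selection and derandomization.}
Product bounds on the probability that several elements remain unselected
are central to online correlated selection \cite{GaoEtAl2021}. We maintain
related bounds for the empirical distribution of finitely many runs, in the
spirit of pessimistic estimators \cite{Raghavan1988}. The main difficulty is
to keep the rounding error bounded over an unbounded horizon.

\section{Model and Measures of Randomness}\label{sec:model}

\subsection{Model and realized fairness}

The agents are \([n]=\{1,\dots,n\}\), with \(n\ge2\). An input is a finite
sequence \(I=(g_1,\dots,g_m)\) of goods, and \(M\) is the set of these goods.
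Each agent \(i\) has a nonnegative additive valuation \(v_i\). When \(g_t\)
arrives, the algorithm learns \((v_i(g_t))_{i\in[n]}\) and gives \(g_t\) to
one agent permanently. It does not know \(m\), and the input does not depend
on its random choices. We write \(\log\) for the natural logarithm.

For an allocation \(A=(A_1,\dots,A_n)\), let \(V_i=v_i(M)\),
\(U_i=v_i(A_i)\), and \(b_i=\max_{g\notin A_i}v_i(g)\), with \(b_i=0\) if
\(A_i=M\). The allocation is \emph{\(\alpha\)-PROP1} if
\(U_i+b_i\ge\alpha V_i/n\) for all \(i\). Its score \(\score(A)\) is the
largest such \(\alpha\in[0,1]\).

Let \(\A(I)\) be the random output of an algorithm \(\A\). Following
\cite{ChenLong2026}, \(\A\) \emph{guarantees \(\alpha\)-PROP1 with confidence
\(1-\delta\)} if \(\Prb(\score(\A(I))\ge\alpha)\ge1-\delta\) for every \(I\).
Its \emph{expected realized guarantee} is
\[
 \RP^{\A}(n)=\inf_I\E\bigl[\score(\A(I))\bigr].
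\]
It is ex-ante envy-free if \(\E[v_i(A_i)]\ge\E[v_i(A_j)]\) for all \(i,j\)
on every input, and ex-ante proportional if always
\(\E[v_i(A_i)]\ge V_i/n\).

\subsection{Support size, entropy, and random bits}

The \emph{support size} \(S(\A)\) is the supremum, over all inputs \(I\), of
the number of allocations that \(\A(I)\) takes with positive probability.
The \emph{entropy} \(H(\A)\) is the supremum of the Shannon entropy of
\(\A(I)\), in bits. Thus \(H(\A)\le\log_2S(\A)\). An algorithm that never
reads more than \(r\) fair random bits has \(S(\A)\le2^r\).

A uniform lottery over \(N\) deterministic online rules has support size at
most \(N\). To specify one, it suffices to give a deterministic online
procedure that maintains \(N\) allocations, called \emph{runs}, and assigns
each arriving good in every run. Rule \(w\in[N]\) simulates the whole
procedure and follows run \(w\).

\section{Near-PROP1 from a Short Seed}\label{sec:psq}

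Throughout this section, \(\lambda\), \(n\), and \(N\) are integers with
\begin{equation}\label{eq:range}
 \lambda\ge1000,\qquad n\ge\lambda^{74},\qquad n^2\le N\le e^{\lambda}.
\end{equation}
The main case is \(\lambda=\Theta(\log n)\). We construct \(N\) runs such
that, on every input, each agent has
\(U_i+b_i\ge(1-17/\lambda)V_i/n\) in all but \(n\lambda^{107}\) of them. We
have not optimized the exponents.

\subsection{The Parallel Scale Quota Algorithm}

\paragraph{High-level idea.}
Each agent divides the runs into classes and serves the classes in turn. A
\emph{request} collects goods of nearly equal value and asks for one of them
in every run of one class. A \emph{window} asks for a fixed fraction of its
goods in every run of one class. Windows handle goods of small value, and
they compensate the few classes whose requests are slow to complete.

A request stops competing in the runs where it has been served. This avoids
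waste, but it lets the demand vary between runs. We therefore split the
agents into small teams and maintain inequalities, called \emph{tests}, which
ensure that a team's demand is close to its share in almost every run. A
random assignment of the current good preserves all tests with positive
probability, so we can choose such an assignment deterministically. Each
choice adds a small error to the tests it affects. A test expires together
with any request or window that it mentions, so its total error is bounded
independently of the horizon.

\paragraph{Formal description.}
Set
\[
\begin{gathered}
 \eps=\frac1\lambda,\quad \beta=\frac{1-8\eps}{n},\quad D=\lambda^2,\quad
 R=\lambda^6,\quad P=\lambda^9,\quad \bar h=\lambda^{11}\beta,\\
 \Lambda=n\lambda^7,\quad \gamma=\frac{\eps}{\Lambda},\quad
 \sigma=\frac{\lambda^{27}}{n},\quad L=\lambda^{18},\quad
 \eta=\lambda^{54}.
\end{gathered}
\]
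Partition the agents into \emph{teams} of sizes between \(\lambda^{15}\) and
\(2\lambda^{15}\). Each agent \(i\) has a map \(\pi_i:[N]\to[P]\), fixed in
advance by Lemma~\ref{lem:maps}. Her \emph{class} \(c\) is the set of runs
\(\pi_i^{-1}(c)\).

Requests are served at rates \(h(a)\), defined by \(s(0)=1\) and
\[
 h(a)=\min\left\{\frac{P\beta}{s(a)},\bar h\right\},\qquad
 s(a+1)=(1-h(a))\,s(a).
\]
Let \(\tau\) be the least \(a\) with \(s(a)\le1/N\). The sequence \(s\) is
positive and falls by \(P\beta\) per step while \(s(a)\ge\lambda^{-2}\),
which lasts at most \(1/(P\beta)\) steps. Afterwards it is multiplied by
\(1-\bar h\) per step, so \(\lceil\lambda/\bar h\rceil\) further steps bring
it below \(e^{-\lambda}\). Hence
\begin{equation}\label{eq:rates}
 \tau\le\frac{1+2\eps}{P\beta},\qquad h(a)s(a)\le P\beta.
\end{equation}

\paragraph{The schedule.}
Each agent \(i\) organizes the goods into \emph{groups}, using only her own
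values. The \emph{scale} of a good is its value rounded down to an integer
power of \(1+\eps\), or zero if its value is zero. A group is a request or a
window. It has one positive scale and belongs to one class of its owner.

The agent keeps the largest scale \(\nu\) seen so far and a \emph{credit}
\(\ell_c\) for each class, all initially zero. At each arrival, the \(D\)
classes of least credit are called \emph{low}. All ties are broken by index.
A good of scale \(z\) is treated as follows.
\begin{itemize}
\item If \(z=0\) or \(z>\nu\), the good is \emph{skipped} and joins no group.
 The agent updates \(\nu\) and cancels her open requests of scale below
 \(\nu/R\).
\item If \(0<z<\nu/R\), the good is \emph{small}. For every class, it joins
 the open \emph{regular window} of that class and scale \(z\).
\item Otherwise the good is \emph{large}, and it joins her open request of
 scale \(z\). If there is none, she first opens one for the class of least
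 credit among those with no open request. For every low class, the good also
 joins the open \emph{backup window} of that class and scale \(z\).
\end{itemize}
Windows are opened whenever needed. A regular window has rate \(p=\beta\),
and a backup window has rate \(p=R\beta\). A window is complete when it has
\(k=\lceil\lambda^4/p\rceil\) goods, and its \emph{target} is \((1-\eps)pk\).
A request is complete when it has \(\tau\) goods, and its target is \(1\).
Complete groups are closed. When a request of scale \(z\) completes, the
credit of its class increases by \(z\).

The interval \([\nu/R,\nu]\) contains at most
\(1+12\lambda\log\lambda\le D\) scales. Thus an agent never has more than
\(D\) open requests, and a class for a new request always exists.

\paragraph{Trials.}
Groups receive \emph{marks} in the runs of their classes. The \emph{age} of
a group is the number of its goods already processed. For a request \(r\),
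let \(a_r\) be its age. Let \(X_r(w)=1\) if \(w\) lies in the class of \(r\)
and \(r\) has no mark in \(w\), and let \(X_r(w)=0\) otherwise.

Consider the groups joined by the current good. In run \(w\), a request
\(r\) has rate \(h(a_r)X_r(w)\). A window has its rate \(p\) if \(w\) lies in
its class, and rate zero otherwise. The \emph{load} of a team \(T\) in \(w\)
is the sum of the rates of its agents' groups. It is at most
\begin{equation}\label{eq:load}
 2\lambda^{15}(\bar h+R\beta)\le\sigma\le\tfrac12.
\end{equation}
The team is \emph{overloaded} in \(w\) if its load exceeds \(|T|/n\).

A \emph{trial} is the following experiment, performed independently in each
run. Among the groups of all teams that are not overloaded, mark at most
one, each with probability equal to its rate. These rates sum to at most
one. Such a mark is \emph{real}. Separately, for each overloaded team, mark
at most one of its groups, again with probability equal to its rate. Such a
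mark is \emph{void}. Both kinds count as marks in the bookkeeping, but only
a real mark delivers the good. In particular, each team gets at most one
mark per run, and overload does not change the probability of any mark.

\paragraph{Tests.}
A test consists of a function \(f:[N]\to[0,1]\), an age \(a\), and a mass
\(\kappa\), all determined by the current state. It is \emph{sound} if
\[
 \sum_{w\in[N]}f(w)\le(1+\gamma)^a(\kappa+a\eta).
\]
For each agent and class we also keep a \emph{blank request}, which is never
joined or marked. Its age is zero, and its function \(X_r\) is the indicator
of the class. There are three kinds of tests.
\begin{enumerate}
\item[(T1)] Each open request \(r\) has the test \(f=X_r\), with age \(a_r\)
 and mass \((1+2\eps)s(a_r)N/P\).
\item[(T2)] Each open window has a test with the window's age \(a\) and with
 mass \(1\). Its function is zero outside the window's class. In a run \(w\)
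 of the class where the window has \(j\) marks,
 \[
  f(w)=\Prb\bigl(j+\operatorname{Bin}(k-a,p)<(1-\eps)pk\bigr).
 \]
\item[(T3)] Let \(J\) be a subset of a team. For each \(i\in J\), choose an
 open or blank request \(r_i\) of \(i\) and a number
 \(y_i\in\{\eps h(a)s(a)/\bar h:0\le a<\tau\}\). Every such choice gives a
 test with age \(\sum_{i\in J}a_{r_i}\), mass \(\eta\), and function
 \[
  f(w)=\min\left\{1,\frac{Z(w)}{N}\right\},\qquad
  Z(w)=\prod_{i\in J}\frac{1+y_iX_{r_i}(w)/s(a_{r_i})}{1+y_i/P}.
 \]
 The numbers \(y_i\) stay fixed as the requests age.
\end{enumerate}
Every test has age at most
\(\max\{2\lambda^{15}\tau,\lceil\lambda^4/\beta\rceil\}\le\Lambda\). Since
\((1+\gamma)^\Lambda\le e^\eps\), a sound test satisfies
\begin{equation}\label{eq:sound}
 \sum_wf(w)\le(1+2\eps)(\kappa+\Lambda\eta).
\end{equation}
Also \(1+(D+P)\tau\le3n\le e^\lambda\), so at any time there are at most
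\(ne^{2\lambda^{16}}\) tests of type (T3).

An outcome of the trial is \emph{acceptable} if it has positive probability
and satisfies the following conditions.
\begin{enumerate}
\item[(A1)] All tests are sound after its marks are recorded and the ages of
 the joined groups are increased by one.
\item[(A2)] Each team gets at most \(\lambda^{89}\) void marks in total over
 the runs.
\item[(A3)] Each agent gets at most \(N/n\) marks in total over the runs.
\end{enumerate}

\begin{algorithm}[H]
\caption{Parallel Scale Quota (\(\PSQ(\lambda,N)\))}
\begin{algorithmic}[1]
\State Draw \(w^*\) uniformly from \([N]\). This is the only random choice.
\For{each arriving good \(g\)}
 \State Let each agent cancel and open groups as her schedule prescribes.
 \State Select the lexicographically first acceptable outcome of the trial.
 \State In each run with a real mark, give \(g\) to the owner of the marked
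  group.
 \For{each remaining run, in order}
  \State Give \(g\) to an agent who so far holds \(g\) in the fewest runs.
 \EndFor
 \State Record the marks, update ages and credits, and close complete groups.
 \State Actually allocate \(g\) to its recipient in run \(w^*\).
\EndFor
\end{algorithmic}
\end{algorithm}

The trial is never sampled; it only defines a finite set of candidate
outcomes. Lemma~\ref{lem:acceptable} shows that an acceptable one always
exists. Granting this, the ex-ante guarantees are immediate.

\begin{proposition}[Uniform marginals]\label{prop:marginals}
If \(n\) divides \(N\), then \(\PSQ\) gives each good to each agent with
probability \(1/n\). It is then ex-ante envy-free and proportional.
\end{proposition}

\begin{proof}
By (A3), real marks give the good to each agent in at most \(N/n\) runs. The
inner loop raises all these counts to exactly \(N/n\). The runs do not depend
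on \(w^*\), so \(\E[v_i(A_j)]=V_i/n\) for all \(i,j\).
\end{proof}

\subsection{The Main PROP1 Guarantee}

We first show that meeting the targets would give near-PROP1. We then show
that acceptable outcomes exist, so that each target is met in almost every
run.

Fix an input and an agent \(i\), and let \(\nu\) be her largest scale at the
end. The \emph{weight} of a complete group is its scale times its target.
Let \(W_c\) be the total weight of her complete groups of class \(c\).

\begin{lemma}[Deterministic certificate]\label{lem:certificate}
For every class \(c\),
\[
 W_c+(1+6\eps)\nu\ge(1-3\eps)\beta V_i.
\]
\end{lemma}

\begin{proof}
We use repeatedly that the scales at most \(x\) sum to at most
\((\lambda+1)x\). Let \(g_t\) be the last good at whose arrival \(c\) is not
low, with \(t=0\) if there is none. Let \(Y^-\) and \(Y^+\) be the sums of the
scales of the large goods with index below and above \(t\), respectively.
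Let \(Y^0\) be the corresponding sum over all small goods.

\emph{Requests.}
Write \(\ell_{(D)}\) for the \(D\)-th smallest credit, which never decreases.
When a request opens, at most \(D-1\) other requests are open. Its class
therefore has credit at most \(\ell_{(D)}\). That credit does not change
while the request is open, and it increases by at most \(\nu\) upon
completion. Hence every credit is at most \(\ell_{(D)}+\nu\) at all times. A
class that is not low thus has at least the average credit minus \(\nu\).

A scale whose request is cancelled is never large again. So at any time each
scale has at most one request that is cancelled or still open. If \(t\ge1\),
the credits at the arrival of \(g_t\) therefore sum to at least
\(Y^-/\tau-(\lambda+1)\nu\). By \eqref{eq:rates}, the complete requests of
class \(c\) have total weight at least
\[
 \frac{Y^-}{\tau P}-\frac{(\lambda+1)\nu}{P}-\nu
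 \ge(1-2\eps)\beta Y^--(1+\eps)\nu.
\]
This bound is trivial if \(t=0\).

\emph{Regular windows.}
An incomplete window of rate \(p\) has fewer than \(\lambda^4/p\) goods.
Class \(c\) has at most one incomplete regular window per scale, and all
these scales are below \(\nu/R\). Its complete regular windows thus have
total weight at least
\[
 (1-\eps)\left(\beta Y^0-\frac{\lambda^4(\lambda+1)\nu}{R}\right)
 \ge(1-\eps)\beta Y^0-2\eps\nu.
\]

\emph{Backup windows.}
Every large good with index above \(t\) joins a backup window of class \(c\).
The complete ones have total weight at least
\((1-\eps)(R\beta Y^+-\lambda^4(\lambda+1)\nu)\). Their weight is
nonnegative, so we may divide this lower bound by \(R\). This gives the lower
bound \((1-\eps)\beta Y^+-2\eps\nu\).

The goods not yet counted are \(g_t\) and the skipped goods, whose positive
scales are distinct. Therefore
\(Y^-+Y^0+Y^+\ge(1-\eps)V_i-(\lambda+2)\nu\). Adding the three bounds and
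using \(\beta(\lambda+2)\le\eps\) proves the lemma.
\end{proof}

The existence proofs use two forms of concentration. The second exploits the
fact that a given team is rarely marked in a given run.

\begin{lemma}[Concentration across runs]\label{lem:concentration}
Let \(F_1,\dots,F_N\in[0,1]\) be independent random variables with finitely
many values. Let \(F=\sum_wF_w\) and \(\mu=\E[F]\).
\begin{enumerate}
\item[(i)] \(\Prb(F>(1+\eps)\mu+\lambda L)\le e^{-L}\).
\item[(ii)] If each \(F_w\) takes its largest value with probability at least
 \(1-\sigma\), then \(\Prb(F>(1+\gamma)\mu+\eta)\le e^{-L}\).
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality,
\(F\le\mu+\sqrt{2L\operatorname{Var}F}+L\) with probability at least
\(1-e^{-L}\). For (i), use \(\operatorname{Var}F\le\mu\) and
\(\sqrt{2L\mu}\le\eps\mu+\lambda L/2\). For (ii), let \(x\) be the largest
value of \(F_w\). Then
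\[
 \operatorname{Var}F_w\le\E[(x-F_w)^2]\le\sigma x\le2\sigma\E[F_w].
\]
Finally, \(\sqrt{4L\sigma\mu}\le\gamma\mu+\sigma L/\gamma\) and
\((1+\sigma/\gamma)L=(1+\lambda^{35})\lambda^{18}\le\eta\).
\end{proof}

\begin{lemma}[Choice of classes]\label{lem:maps}
There are maps \(\pi_1,\dots,\pi_n\) with the following properties.
\begin{enumerate}
\item[(a)] Every class has at most \((1+2\eps)N/P\) runs.
\item[(b)] For every team \(T\) and all sets \(C_i\subseteq[P]\) of size
 \(D\), at most \(\eta\) runs \(w\) satisfy
 \(|\{i\in T:\pi_i(w)\in C_i\}|>2|T|D/P\).
\item[(c)] Every test of type \textup{(T3)} that uses only blank requests is
 sound.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all values \(\pi_i(w)\) independently and uniformly. Each condition
bounds a sum over runs of independent variables in \([0,1]\). In (a) the mean
is \(N/P\). In (b), a Chernoff bound gives probability at most
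\(\exp(-|T|D/(3P))\le1/N\) for each run, so the mean is at most one. In (c),
independence between agents gives \(\E[Z(w)]=1\), so the mean is again at
most one.

We have \(\lambda L\le\eps N/P\) and \(1+\eps+\lambda L\le\eta\). By
Lemma~\ref{lem:concentration}(i), each condition fails with probability at
most \(e^{-L}\). The number of conditions is at most
\[
 nP+n\exp(18\lambda^{17}\log\lambda)+ne^{2\lambda^{16}}<e^L,
\]
so some choice satisfies all of them.
\end{proof}

\begin{lemma}[Few overloaded runs]\label{lem:overload}
If all tests are sound just before a trial, then each team is overloaded in
at most \(2\Lambda\eta\) runs.
\end{lemma}

\begin{proof}
Fix a team \(T\). Let \(J\subseteq T\) be the agents for whom the current
good is large. For \(i\in J\), let \(r_i\) be the request it joins and let
\(a_i\) be its age. Consider the test (T3) with these requests and
\(y_i=\eps h(a_i)s(a_i)/\bar h\). In a fixed run \(w\), put
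\(x_i=h(a_i)X_{r_i}(w)/\bar h\in[0,1]\). Then
\[
 Z(w)=\prod_{i\in J}\frac{1+\eps x_i}{1+y_i/P},
 \qquad \frac{y_i}{P}\le\eps\lambda^{-11},
\]
where the inequality follows from \eqref{eq:rates}.

Suppose that the rates of these requests in \(w\) sum to more than
\(\beta(|J|+2\eps|T|)\). Then \(\sum_ix_i>\lambda^{-11}(|J|+2\eps|T|)\).
Since \(\log(1+\eps x)\ge(\eps-\eps^2/2)x\) on \([0,1]\),
\[
 \log Z(w)\ge\lambda^{-11}
 \left(2\eps^2|T|-\eps^3|T|-\frac{\eps^2|J|}{2}\right)
 \ge\lambda^{-13}|T|\ge\log N.
\]
Thus \(f(w)=1\). By \eqref{eq:sound}, this happens in at most
\((1+2\eps)(\Lambda+1)\eta\) runs.

Next apply Lemma~\ref{lem:maps}(b) to the low classes. Outside at most
\(\eta\) further runs, the backup windows of \(T\) have total rate at most
\(R\beta\cdot2|T|D/P=2\eps\beta|T|\). Its regular windows always have total
rate at most \(\beta(|T|-|J|)\). So in all but \(2\Lambda\eta\) runs, the
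load is at most \((1+4\eps)\beta|T|\le|T|/n\).
\end{proof}

The next lemma removes the dependence on the horizon. A new request takes
over its tests (T3) from a blank request, and so inherits no error from the
requests that preceded it.

\begin{lemma}[Existence of acceptable outcomes]\label{lem:acceptable}
On every input, all tests are always sound and every trial has an acceptable
outcome.
\end{lemma}

\begin{proof}
Initially only tests of blank requests exist, and they are sound by
Lemma~\ref{lem:maps}(c). We check that each operation preserves soundness.

\emph{Opening and removing groups.}
Closing or cancelling a group only deletes tests. When a request opens, its
test (T1) is sound by Lemma~\ref{lem:maps}(a). Each new test (T3) has the
same function, age, and mass as the existing test that uses the blank
request of the same class in its place. When a window opens, a Chernoff
bound gives \(f(w)\le\exp(-\eps^2\lambda^4/2)\le1/N\), so its test is sound.

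\emph{One test during a trial.}
A test is unchanged unless the current good joins one of its groups. Fix a
test that changes, and use primes for quantities after the trial. Put
\(\theta=1-h(a)\) for type (T1) and \(\theta=1\) otherwise. Then
\(\kappa'=\theta\kappa\) and \(a'\ge a+1\). We claim that
\begin{equation}\label{eq:drift}
 \E[f'(w)]\le\theta f(w)\qquad\text{for every }w.
\end{equation}
For (T1) and (T2), equality holds by definition.

For (T3), let \(h_i=h(a_{r_i})\) if the good joins \(r_i\), and let \(h_i=0\)
otherwise. The team gets at most one mark in \(w\). Hence, for every
\(Q\subseteq J\),
\[
 \E\left[\prod_{i\in Q}\frac{X'_{r_i}(w)}{s(a'_{r_i})}\right]
 =\frac{1-\sum_{i\in Q}h_i}{\prod_{i\in Q}(1-h_i)}
  \prod_{i\in Q}\frac{X_{r_i}(w)}{s(a_{r_i})}
 \le\prod_{i\in Q}\frac{X_{r_i}(w)}{s(a_{r_i})}.
\]
The function \(Z\) is a fixed nonnegative combination of these products, so
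\(\E[Z'(w)]\le Z(w)\). Since \(x\mapsto\min\{1,x/N\}\) is concave and
nondecreasing, \eqref{eq:drift} follows.

Each test concerns a single team, and a mark cannot increase its function.
By \eqref{eq:load}, the team has no mark in \(w\) with probability at least
\(1-\sigma\), and in that case \(f'(w)\) takes its largest value.
Lemma~\ref{lem:concentration}(ii) shows that, with probability at least
\(1-e^{-L}\),
\[
 \sum_wf'(w)\le(1+\gamma)\theta\sum_wf(w)+\eta
 \le(1+\gamma)^{a+1}\bigl(\kappa'+(a+1)\eta\bigr).
\]
The test then remains sound.

\emph{Void marks.}
By Lemma~\ref{lem:overload} and \eqref{eq:load}, a team gets at most
\(2\sigma\Lambda\eta=2\lambda^{88}\) void marks in expectation. By
Lemma~\ref{lem:concentration}(i), it violates (A2) with probability at most
\(e^{-L}\).

\emph{Marks of one agent.}
If the good is skipped, the agent gets no marks. If it is small, she gets
\(\beta N\) marks in expectation. If it is large, apply \eqref{eq:sound} to
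the test (T1) of the request it joins. With \eqref{eq:rates} and
Lemma~\ref{lem:maps}(a), her expected number of marks is at most
\[
 (1+2\eps)^2\beta N+2\bar h\Lambda\eta+R\beta D(1+2\eps)\frac NP
 \le(1+6\eps)\beta N.
\]
Here we used \(RD/P=\eps\) and
\(2\bar h\Lambda\eta=2\lambda^{72}\beta n\le2\eps^2\beta N\), which follows
from \eqref{eq:range}. By Lemma~\ref{lem:concentration}(i), she gets at most
\((1+8\eps)\beta N\le N/n\) marks, except with probability \(e^{-L}\).

At most \(n(P+1)+ne^{2\lambda^{16}}\) tests change, and (A2) and (A3) add at
most \(2n\) conditions. The total is less than \(e^L\), so the trial is
acceptable with positive probability.
\end{proof}

\begin{theorem}[Near-PROP1 in almost every run]\label{thm:main}
Assume \eqref{eq:range}. For every input and every agent \(i\), all but at
most \(n\lambda^{107}\) runs of \(\PSQ(\lambda,N)\) satisfy
\[
 U_i+b_i\ge\left(1-\frac{17}{\lambda}\right)\frac{V_i}{n}.
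\]
Consequently, on every input,
\[
 \Prb\left(\score\ge1-\frac{17}{\lambda}\right)
 \ge1-\frac{n^2\lambda^{107}}{N}.
\]
\end{theorem}

\begin{proof}
We may assume \(V_i>0\). Say that a complete group is \emph{missed} in a run
of its class if it has fewer real marks there than its target.

When a group completes, the function of its test (T1) or (T2) is the
indicator of the runs of its class with fewer marks than the target. The
mass is then at most one, so \eqref{eq:sound} bounds the number of these
runs by \(2\Lambda\eta\). The group has at most \(\Lambda\) goods, so by (A2)
it has a void mark in at most \(\Lambda\lambda^{89}\) runs. It is therefore
missed in at most
\[
 2\Lambda\eta+\Lambda\lambda^{89}\le n\lambda^{97}
\]
runs.

Fix a class \(c\) of agent \(i\). Summed over its runs, the weight of her
missed groups is at most \(n\lambda^{97}W_c\). Thus the missed weight exceeds
\(\eps W_c\) in at most \(n\lambda^{98}\) of these runs. Over all \(P\)
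classes, this excludes at most \(n\lambda^{107}\) runs.

Take any other run, and let \(c\) be its class. Different real marks in this
run deliver different goods, so the goods that \(i\) receives through real
marks are worth at least \((1-\eps)W_c\) to her. Her first good of scale
\(\nu\) was skipped and is not among them. If she owns that good, it adds at
least \(\nu\) to \(U_i\). Otherwise \(b_i\ge\nu\). In both cases,
Lemma~\ref{lem:certificate} gives
\begin{align*}
 U_i+b_i&\ge(1-\eps)W_c+\nu
 \ge(1-6\eps)\bigl(W_c+(1+6\eps)\nu\bigr)\\
 &\ge(1-6\eps)(1-3\eps)(1-8\eps)\frac{V_i}{n}
 \ge(1-17\eps)\frac{V_i}{n}.
\end{align*}
A union bound over the agents proves the second statement.
\end{proof}

\begin{corollary}[Seed length]\label{cor:seed}
For all sufficiently large \(n\) and all
\(\delta\in[\exp(-n^{1/100}),1/2]\), a uniform lottery over
\(N=O(\delta^{-1}n^2\log^{107}(n/\delta))\) deterministic online rules
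guarantees \((1-5/\log(n/\delta))\)-PROP1 with confidence \(1-\delta\). It
can be chosen to have either of the following properties.
\begin{enumerate}
\item[(a)] It reads \(\log_2(n^2/\delta)+O(\log\log(n/\delta))\) fair random
 bits in total.
\item[(b)] It is exactly ex-ante envy-free and proportional.
\end{enumerate}
In particular, \(2\log_2n+O(\log\log n)\) random bits suffice for an expected
realized guarantee of at least \(1-6/\log n\).
\end{corollary}

\begin{proof}
Let \(\lambda=\lceil4\log(n/\delta)\rceil\) and
\(N_0=n^2\lambda^{107}/\delta\). Choose \(N\in[N_0,2N_0]\) to be a power of
two for (a), or a multiple of \(n\) for (b). For large \(n\) we have
\(1000\le\lambda\le5n^{1/100}\) and
\(\log N\le\lambda/2+107\log\lambda+1\le\lambda\), so \eqref{eq:range} holds.
Now apply Theorem~\ref{thm:main} and Proposition~\ref{prop:marginals}. For
the last statement, take \(\delta=1/\log n\).
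\end{proof}

The two properties hold together when \(n\) is a power of two. For other
\(n\) they are incompatible, since boundedly many fair bits cannot assign a
single good with probability exactly \(1/n\).

\section{Limitations of Bounded Randomness}\label{sec:lower}

We now show that the seed of \(\PSQ\) is nearly optimal, even if any positive
factor is acceptable. Let \(K=\binom n2\). We first defeat \(K\)
deterministic rules on a common input, and then reduce every algorithm of
bounded entropy to that case.

\subsection{Defeating Several Rules at Once}

In the \emph{exclusion game} with \(s\) agents, an adversary presents goods
with positive values one at a time. After each good, an opponent excludes one
agent from it. Let \(T_i\) be agent \(i\)'s total value, \(G_i\) her value for
the goods from which she is not excluded, and \(\mu_i\) her largest value for
one good. Being excluded plays the role of receiving a chore, and the next
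lemma is the recursion of \cite{SongEtAl2025,Seddighin2025,NeohTeh2026} in
the form we need.

\begin{lemma}[Exclusion game]\label{lem:exclusion}
For \(s\ge1\) and \(\theta\in(0,1)\), there is an integer \(m_s\) with the
following property. For every \(B\ge0\), the adversary can force, within
\(m_s\) goods, that some agent \(i\) has \(T_i>0\) and
\(B+G_i+\mu_i\le\theta T_i\).
\end{lemma}

\begin{proof}
For \(s=1\), present \(\lceil2/\theta\rceil\) goods of value \(B+1\).

For \(s>1\), let \(q=1+2/\theta\) and play at most
\(k=\lceil4q^{m_{s-1}}/\theta\rceil\) phases. In each phase, start the
strategy for agents \(1,\dots,s-1\) afresh, with \(B\) increased by twice the
largest total value from earlier phases. Agent \(s\) values the \(t\)-th good
of the phase at \((B+1)q^t\). Abort the phase as soon as she is excluded.

If a phase ends without being aborted, we are done, because the increase in
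\(B\) covers the contributions of earlier phases to \(G_i\) and \(\mu_i\).
Suppose instead that all \(k\) phases are aborted. In each of them, the goods
before the last are together worth at most a \(\theta/2\) fraction of the
last one to agent \(s\). Thus \(G_s\le\theta T_s/2\). Moreover,
\(T_s\ge k(B+1)\), so
\[
 B+\mu_s\le2(B+1)q^{m_{s-1}}\le\theta T_s/2.
\]
Hence \(m_s=km_{s-1}\) suffices.
\end{proof}

\begin{lemma}[A common bad input]\label{lem:common}
Let \(\alpha\in(0,1]\). For any collection of at most \(K\) deterministic
online rules, every input has a finite extension on which all these rules
have score below \(\alpha\).
\end{lemma}

\begin{proof}
Split the rules into sets \(\mathcal D_n,\dots,\mathcal D_2\) with
\(|\mathcal D_s|\le s-1\). Initially all agents are active. For
\(s=n,\dots,2\), play the exclusion game on the \(s\) active agents, with
\(\theta=\alpha/(2n)\) and with \(B\) equal to twice the largest total value
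so far. Inactive agents value the new goods at zero. After each good, exclude
an active agent who receives it under no rule of \(\mathcal D_s\).

The agent \(i\) given by Lemma~\ref{lem:exclusion} satisfies
\[
 U_i+b_i\le B+G_i+\mu_i\le\theta V_i<\alpha V_i/n
\]
under every rule of \(\mathcal D_s\). Make her inactive, so that this
inequality persists. Since the rules are deterministic, the process defines
one fixed input.
\end{proof}

\subsection{Support and Entropy Bounds}

An algorithm of bounded entropy may postpone its random choices. We therefore
begin with an input on which it has spent almost all of its entropy.

\begin{theorem}[Randomness needed for a positive factor]\label{thm:lower}
Let \(n\ge2\), \(\alpha\in(0,1]\), and \(\delta\in(0,1)\). If a fully online
algorithm \(\A\) guarantees \(\alpha\)-PROP1 with confidence \(1-\delta\),
then
\[
 S(\A)\ge\frac K\delta
 \qquad\text{and}\qquad
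 H(\A)\ge(1-\delta)\log_2\frac K\delta.
\]
\end{theorem}

\begin{proof}
We may assume \(H(\A)<\infty\). Fix \(\xi\in(0,1-\delta)\), and choose an
input \(I_0\) on which the entropy is at least \(H(\A)-\xi\). Let
\(p_1\ge p_2\ge\cdots\) be the probabilities of the allocations
\(A^1,A^2,\dots\) in the support of \(\A(I_0)\). Let \(t\) be the sum of the
first \(K\) of them, or of all of them if there are fewer.

Define a deterministic rule \(\mathcal B_j\) that produces \(A^j\) on \(I_0\).
On each later good, it chooses a most likely recipient under \(\A\),
conditional on the goods and recipients so far. Its behavior on inputs that
depart from \(I_0\) is arbitrary. By Lemma~\ref{lem:common}, some extension
\(I\) of \(I_0\) gives score below \(\alpha\) to every \(\mathcal B_j\) with
\(j\le K\).

Since the horizon is unknown, the restriction of \(\A(I)\) to \(I_0\) has the
distribution of \(\A(I_0)\). Let \(H_j\) be the entropy of \(\A(I)\)
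conditional on this restriction being \(A^j\). The chain rule gives
\(\sum_jp_jH_j\le\xi\).

If \(H_j<1\), some allocation has conditional probability at least
\(2^{-H_j}>1/2\). Each of its successive recipients then has conditional
probability above \(1/2\), so it is the output of \(\mathcal B_j\). As
\(2^{-x}\ge1-x\), the algorithm follows \(\mathcal B_j\) with conditional
probability at least \(1-H_j\). This bound is trivial if \(H_j\ge1\).
Therefore
\[
 \delta\ge\Prb\bigl(\score(\A(I))<\alpha\bigr)
 \ge\sum_{j\le K}p_j(1-H_j)\ge t-\xi.
\]
In particular \(t<1\), so the support has more than \(K\) allocations and
\(t\ge K/S(\A)\). Also \(p_j\le t/K\) for \(j>K\), which gives
\[
 H(\A)\ge(1-t)\log_2\frac Kt\ge(1-\delta-\xi)\log_2\frac{K}{\delta+\xi}.
\]
Letting \(\xi\to0\) proves both bounds.
\end{proof}

Since \(K\ge n^2/4\), at least \(\log_2(n^2/\delta)-2\) random bits are
necessary. This matches Corollary~\ref{cor:seed}(a) up to the additive term
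\(O(\log\log(n/\delta))\).

\begin{corollary}[Expected realized tradeoff]\label{cor:tradeoff}
Every fully online algorithm \(\A\) with \(S(\A)\le K\), and in particular
every one that reads at most \(2\log_2n-2\) random bits, has
\(\RP^{\A}(n)=0\). Moreover, as \(n\to\infty\), uniformly over \(H\ge0\),
\[
 \sup_{\A:\,H(\A)\le H}\RP^{\A}(n)
 =\min\left\{1,\frac{H}{2\log_2n}\right\}+o(1).
\]
\end{corollary}

\begin{proof}
For \(\alpha\in(0,1]\), let
\(q_\alpha=\inf_I\Prb(\score(\A(I))\ge\alpha)\). Then
\(\RP^{\A}(n)\le\alpha+q_\alpha\). Theorem~\ref{thm:lower} gives
\(q_\alpha=0\) if \(S(\A)\le K\), and it always gives
\(q_\alpha\log_2K\le H(\A)\). Let \(\alpha\to0\). Since
\(\log_2K=2\log_2n-O(1)\), both upper bounds follow.

For the matching lower bound, take the algorithm of
Corollary~\ref{cor:seed} that reads \(r=2\log_2n+O(\log\log n)\) bits. Run it
with probability \(q=\min\{1,\max\{0,H-1\}/r\}\), and otherwise give every
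good to agent \(1\). The entropy is zero if \(q=0\), and at most
\(1+qr\le H\) otherwise. The expected realized guarantee is at least
\(q(1-6/\log n)\), as required.
\end{proof}

\section{Conclusion}

Against a non-adaptive adversary, the randomness needed for approximate
PROP1 does not grow with the number of goods. For large \(n\), one draw from
\(n^2\log^{O(1)}n\) deterministic rules gives the factor \(1-o(1)\) with
probability \(1-o(1)\), together with exact ex-ante envy-freeness. A
quadratic number of rules is necessary for any positive factor. A limit on
random bits therefore produces a sharp threshold at \((2+o(1))\log_2n\),
while a limit on entropy produces an asymptotically linear tradeoff.

We leave open whether \(O_\eps(n^2/\delta)\) rules suffice for the factor
\(1-\eps\) when \(n\) is large, and whether the same seed length can be
achieved in polynomial time per good. Our construction also does not cover
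small \(n\), failure probabilities exponentially small in \(n\), or exact
PROP1.

\paragraph{AI disclosure.}
This manuscript and its proofs were produced by an AI system.

\end{document}
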